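# Estimating Nash Equilibria of Simulation-Based Games Without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

An equilibrium of a simulation-based game is usually estimated by averaging sampled payoffs and solving the resulting empirical game. The standard guarantee requires every payoff estimate to be accurate. With $m$ players and $K$ strategies each, reaching regret $\epsilon$ in this way takes order $m\log K/\epsilon^2$ sampled scenarios, and we show that empirical equilibria do need that many. Our main result is that a different estimator needs exponentially fewer in $m$. For Gaussian noise with an arbitrary known covariance, $O(\log^2 m\,\log(mK)/\epsilon^2)$ scenarios suffice in every finite game, which is minimax optimal up to the factor $\log^2 m$. The proof constructs, for any prior, a payoff estimate whose error is sub-Gaussian in every direction conditionally on the estimate itself, up to a negligible bias. The same rate holds for unknown bounded noise once $\epsilon$ is small enough. At fixed accuracy, however, we prove that without knowledge of the noise every estimator needs $\Omega(m)$ scenarios.

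Categories and Subject Descriptors: I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis; G.3 [**Probability and Statistics**]: Multivariate Statistics

General Terms: Theory, Economics

Additional Key Words and Phrases: Empirical games, common random numbers, minimax estimation, selection bias

## 1. INTRODUCTION

Many strategic models are driven by random inputs that are costly to obtain, such as a season of demand data or a survey of bidder valuations. Once such a *scenario* is in hand, a simulator can replay it against every strategy profile. The payoffs obtained in this way share their random numbers, so their errors can be dependent in complicated ways. The basic statistical question is how many scenarios are needed to find an approximate Nash equilibrium of the underlying game.

There are two natural benchmarks. To check a profile fixed in advance, we estimate at most $mK$ gains from deviation, and order $\log(mK)/\epsilon^2$ scenarios suffice. To estimate all $mK^m$ payoffs, we use order $m\log K/\epsilon^2$. Existing general guarantees for *finding* an equilibrium pay the larger price, because the profile is selected using the same data that vouch for it. Vorobeychik [2010] pointed out that solving the empirical game need not be optimal, and suggested that the distribution of the noise could be used to do better. He also formulated common random numbers as Gaussian noise with a known covariance matrix.

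We determine, up to logarithmic factors, how much can be gained in that model. Finding an equilibrium turns out to need almost no more data than checking one. This holds for every finite game and every covariance matrix. It requires no independence, symmetry or monotonicity, and no bound on payoffs. We also show that at fixed accuracy the gain disappears if the noise is unknown. The table summarizes the results for unit noise scale and a small constant failure probability.

| Noise | Estimator | Order of the number of scenarios | Section |
|---|---|---|---|
| Gaussian, known covariance | empirical equilibrium | $m\log K/\epsilon^2$ | 4 |
| Gaussian, known covariance | best possible | between $\log(mK)/\epsilon^2$ and $\log^2m\,\log(mK)/\epsilon^2$ | 4, 6.1 |
| Bounded, unknown; $\epsilon\to0$ | best possible | at most $\log^2m\,\log(mK)/\epsilon^2$ | 6.3 |
| Bounded, unknown; small fixed $\epsilon$, $K=2$ | best possible | $m$ | 7 |
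| Gaussian, unknown covariance; small fixed $\epsilon$, $K=2$ | best possible | between $m/\log m$ and $m$ | 7 |

The upper bounds rest on a theorem about Gaussian observations that does not mention games (Theorem 5.1). It provides an estimate that can be searched in any way, for as long as one likes, without revealing where its own errors are. All our results concern data. We make no claim of computational efficiency.

## 2. RELATED WORK

### 2.1 Statistical Analysis of Empirical Games

Vorobeychik [2010] proved consistency of empirical equilibria, gave probabilistic regret bounds, and proposed a maximum a posteriori estimator. Tuyls et al. [2020] and Areyan Viqueira et al. [2019] obtained finite-sample guarantees by approximating the payoff table uniformly. Cousins et al. [2022] made such guarantees sensitive to variance. They also distinguished *data complexity*, the number of scenarios, from *query complexity*, the number of simulator calls. We study the former.

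Jecmen et al. [2020] estimate the regret of a given profile. Lanier et al. [2026] weight payoff errors by the equilibrium strategies, and their statistical term still contains a union bound over the table. Wellman et al. [2025] survey the field. We know of no earlier guarantee for general games with arbitrarily correlated noise that avoids the logarithm of the number of profiles.

### 2.2 Selection Bias and Adaptive Data Analysis

Optimizing over noisy estimates biases the selected value [Smith and Winkler 2006]. In stochastic convex optimization, sample average approximation can need a number of samples linear in the dimension although other methods do not [Feldman 2016]. Those methods average iterates, and averaging does not preserve Nash equilibria.

Adaptive data analysis studies sequences of data-dependent queries [Dwork et al. 2015]. Our example in Proposition 4.1 turns the error-aggregation example of that paper into a game. Elder [2016a] introduced a Bayesian version of the problem and showed that posterior means can reveal directions of large posterior uncertainty. He also obtained positive results for priors whose posteriors are sub-Gaussian [Elder 2016b]. Eldan [2020] uses Gaussian observations to decompose any measure into components whose covariance is small on average. We need control of each component, since the direction of interest is chosen after the component is seen.

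Two ingredients of our construction are classical. One is the optimality condition for maximum likelihood mixtures [Lindsay 1983], which is also that of rate-distortion theory [Csiszár 1974]. The other is Gaussian integration by parts [Stein 1981]. The new step is to apply them jointly to a chain of differences between replicates.

### 2.3 Lower Bounds for Equilibria

Query lower bounds for fixed points and equilibria hide the solution at the end of a long path [Hirsch et al. 1989; Babichenko 2016; Rubinstein 2016]. They do not by themselves bound data complexity, since one scenario of a deterministic simulator reveals the whole game. We borrow the hidden path, and the use of two groups of players to enforce a fixed point. We also borrow the idea of moving forward near a path and backward farther from it [Lin and Sternfeld 1985; Hirsch et al. 1989]. We give a self-contained embedding in which payoffs are affine in the edges of the path.

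## 3. GAMES SAMPLED WITH COMMON RANDOM NUMBERS

There are $m\ge2$ players. Player $i$ has a set $A_i$ of at most $K$ pure strategies, where $K\ge2$. Let $A=\prod_iA_i$. We view the payoff table $u=(u_i(a))_{i,a}$ as a vector in $\mathbb R^N$, with $N=m|A|\le mK^m$. The *regret* of a mixed profile $s$ is

$$\epsilon_u(s)=\max_i\max_{a_i\in A_i}\big[u_i(a_i,s_{-i})-u_i(s)\big],$$

and $s$ is an *$\epsilon$-Nash equilibrium* if $\epsilon_u(s)\le\epsilon$.

A *simulator* is a distribution on payoff tables with mean $u$. We observe $n$ independent draws from it, called *scenarios*. Their average $\hat u_n$ is the *empirical game*. An *estimator* is a possibly randomized function of the scenarios. Logarithms are natural unless a base is shown.

DEFINITION 3.1. *A simulator is* Gaussian with scale $\sigma$ *if it is $\mathcal N(u,\Sigma)$ and all diagonal entries of $\Sigma$ are at most $\sigma^2$. It is* bounded *if it is supported on $[-1,1]^N$.*

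Our upper bounds use only two facts about Nash equilibria: they always exist, and each is certified by a few linear inequalities. We isolate these properties.

DEFINITION 3.2. *A* solution concept of width $D$ *on $\mathbb R^N$ is a set $R$ together with vectors $\xi_{r,1},\dots,\xi_{r,D}\in\mathbb R^N$ of $\ell_1$ norm at most 2 for each $r\in R$. We write*

$$\epsilon_u(r)=\max_{l\le D}\ \xi_{r,l}\cdot u,$$

*and require that for every $u\in\mathbb R^N$ some $r\in R$ has $\epsilon_u(r)\le0$.*

By the theorem of Nash [1951], mixed profiles with their deviation gains form a solution concept of width $mK$.

## 4. THE LIMITS OF EMPIRICAL EQUILIBRIA

An equilibrium of $\hat u_n$ has regret at most $2\|\hat u_n-u\|_\infty$. For a Gaussian simulator this is $O(\sigma\sqrt{m\log K/n})$ with high probability. The bound is tight, however one chooses among empirical equilibria. In this section $c>0$ denotes an absolute constant.

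PROPOSITION 4.1. *For all $m,K,n,\sigma$ there is a Gaussian simulator with scale $\sigma$ for which, with probability at least $1-e^{-(m-1)/26}$, the empirical game has a unique Nash equilibrium and its regret is at least $c\sigma\sqrt{m\log K/n}$.*

PROOF. Let the $g_{i,a_i}$ be independent standard normal variables. Each player $i<m$ receives $\sigma g_{i,a_i}$. Player $m$ receives zero from every strategy but one, which pays

$$-\Delta+\frac{\sigma}{\sqrt{m-1}}\sum_{i<m}g_{i,a_i}.$$

Let $e_K$ be the expected maximum of $K$ independent standard normals. It is of order $\sqrt{\log K}$ and is at least $1/\sqrt\pi$. Put $\Delta=\frac12\sigma e_K\sqrt{(m-1)/n}$.

In the empirical game, each player $i<m$ almost surely has a strictly dominant strategy, the one with the largest average noise. The special strategy is then the unique best response of player $m$ whenever a sum of $m-1$ independent maxima of $K$ standard normals exceeds half its mean. This sum is $\sqrt{m-1}$-Lipschitz in the normals. By Gaussian concentration, the event fails with probability at most $e^{-e_K^2(m-1)/8}\le e^{-(m-1)/26}$. On the event, the true regret is $\Delta$. □

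The elementary lower bound that applies to all estimators is much smaller.

PROPOSITION 4.2. *For all $m,K,n,\sigma$ there is a covariance $\Sigma$ with scale $\sigma$ such that every estimator, for some $u$, has regret at least $c\sigma\sqrt{\log(mK)/n}$ with probability at least $1/20$.*

PROOF. Let player $i$ receive $\Delta\mathbf 1\{a_i=z_i\}+\sigma g_{i,a_i}$, where the $z_i$ are independent and uniform over $K$ strategies. Choose $t$ with $\Pr\{\mathcal N(0,1)>t\}=1/(2mK)$, so that $t$ is of order $\sqrt{\log(mK)}$. Put $\Delta=\sigma t/\sqrt n$.

A profile with regret below $\Delta/2$ identifies every $z_i$. The Bayes rule for identifying them picks each player's largest sample mean. It errs for player $i$ if the standardized noise is negative at $z_i$ and exceeds $t$ at some other strategy. This has probability at least $\frac12(1-e^{-1/(4m)})\ge1/(16m)$, independently across players. Some error therefore occurs with probability at least $1-e^{-1/16}>1/20$. □

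## 5. A PAYOFF ESTIMATOR THAT WITHSTANDS SELECTION

In this section $u$ is drawn from a known prior. We remove the prior in Section 6. We seek an estimate $\tilde u$ that is accurate in any few directions chosen after looking at $\tilde u$. The posterior mean is not a safe choice. It generally determines the data, and so it reveals the rare directions in which the data happen to be inconclusive. A suitable estimate has to discard that information.

THEOREM 5.1. *Let $u$ have any prior distribution on $[-B,B]^N$. Given $u$, let $Y\sim\mathcal N(u,\Sigma_0)$, with $\Sigma_0$ positive definite. For every integer $k\ge1$ there is a randomized function $\tilde u$ of $Y$ such that, almost surely, for all $\xi\in\mathbb R^N$,*

$$E\big[e^{\xi\cdot(u-\tilde u)}\,\big|\,\tilde u\big]\le\exp\!\big(13k^2\,\xi^{T}\Sigma_0\,\xi+2^{-k}B\|\xi\|_1\big).$$

The dimension $N$ does not appear in the bound. The bias decays exponentially in $k$, while the sub-Gaussian scale grows only linearly.

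### 5.1 Construction

We first split $Y$ into $k$ replicates. Put $V=k\Sigma_0$, and draw independent $\zeta_1,\dots,\zeta_k\sim\mathcal N(0,V)$ with average $\bar\zeta$. Set $Y_j=Y+\zeta_j-\bar\zeta$. A covariance calculation shows that

$$Y_j=u+Z_j,$$

where $Z_1,\dots,Z_k$ are independent $\mathcal N(0,V)$ vectors, independent of $u$. Next form $X=(X_1,\dots,X_k)$, where

$$X_1=Y_1,\qquad X_j=Y_j-Y_{j-1}\quad(2\le j\le k).$$

Let $\beta=1/12$. For $x\in(\mathbb R^N)^k$ and a measure $\rho$ on that space, define

$$\kappa(x)=\exp\Big(-\frac\beta2\sum_{j=1}^kx_j^TV^{-1}x_j\Big),\qquad M_\rho(x)=\int\kappa(x-w)\,\rho(dw).$$

We fit such a mixture to the marginal law of $X$ by maximum likelihood. The next lemma is the classical optimality condition, with a proof for completeness.

LEMMA 5.2. *There is a probability measure $\rho$ such that the functions $f_w(x)=\kappa(x-w)/M_\rho(x)$ satisfy $Ef_w(X)\le1$ for every $w$, with equality for $\rho$-almost every $w$.*

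PROOF. We maximize $J(\rho)=E\log M_\rho(X)$ over measures of mass at most one. This set is sequentially compact in the vague topology. Since $\kappa$ vanishes at infinity, $M_\rho(x)$ is continuous in $\rho$. Since $M_\rho\le1$, Fatou's lemma makes $J$ upper semicontinuous. Also $J(\delta_0)>-\infty$. Hence a maximizer $\rho$ exists, and rescaling shows that it has mass one.

For $0<t\le1/2$, comparison with $(1-t)\rho+t\delta_w$ gives

$$E\big[t^{-1}\log\big(1+t(f_w(X)-1)\big)\big]\le0.$$

The integrand is at least $-2$. Letting $t\to0$, Fatou's lemma gives $Ef_w(X)\le1$. Equality almost everywhere follows from $\int f_w(x)\,\rho(dw)=1$. □

Given $X$, draw $W=(W_1,\dots,W_k)$ from the probability measure $f_w(X)\,\rho(dw)$. The estimator is

$$\tilde u=W_1+\dots+W_k.$$

By Lemma 5.2, $W$ has law $\rho$. Moreover, for $\rho$-almost every $w$, conditioning on $W=w$ multiplies the joint law of $(u,Z_1,\dots,Z_k)$ by the density $f_w(X)$. We write $E_w$ for this conditional expectation.

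REMARK 5.3. The differences $X_2,\dots,X_k$ are pure noise, so it may seem pointless to fit them. However, fitting $X_1$ creates a selection bias in $Y_1$. Under that selection, $X_2$ measures the bias. Fitting $X_2$ creates a smaller bias in $Y_2$, which $X_3$ measures, and so on. Because all blocks are fitted jointly, the bounds below hold after conditioning on all of them.

### 5.2 Analysis

Optimality of $\rho$ makes the data concentrate around $W$.

LEMMA 5.4. *For $\rho$-almost every $w$ and all $\xi_1,\dots,\xi_k\in\mathbb R^N$,*

$$E_w\exp\Big(\sum_j\xi_j\cdot(X_j-w_j)\Big)\le\exp\Big(6\sum_j\xi_j^TV\xi_j\Big).$$

*In particular, $E[X\mid W]=W$.*

PROOF. Put $h_j=V\xi_j/\beta$. Expanding the square gives

$$f_{w+h}(x)=f_w(x)\exp\Big(\sum_j\xi_j\cdot(x_j-w_j)-\frac1{2\beta}\sum_j\xi_j^TV\xi_j\Big).$$

The inequality follows from $Ef_{w+h}(X)\le1$. Comparing first-order terms at $\xi=0$ gives $E_wX=w$. □

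The key step is that the blocks of $W$ shrink geometrically, in every coordinate and with probability one.

LEMMA 5.5. *Almost surely, $\|W_j\|_\infty\le3B\,2^{-j}$ for $j=1,\dots,k$.*

PROOF. Since $W=E[X\mid W]$, all moments of $W$ are finite. Let $\bar w(x)=\int wf_w(x)\,\rho(dw)$, so that $\bar w(X)=E[W\mid X]$. Differentiation gives

$$V\,\nabla_{x_j}\log f_w(x)=\beta\big(w_j-\bar w_j(x)\big).\tag{1}$$

Put $\Delta_j=W_j-\bar w_j(X)$ and $\Delta_{k+1}=0$. In the variables $y_1,\dots,y_k$ we have $\nabla_{y_j}=\nabla_{x_j}-\nabla_{x_{j+1}}$, with the last term absent for $j=k$.

Gaussian integration by parts, applied conditionally on $u$, gives $E[Z_jf_w]=V\,E[\nabla_{y_j}f_w]$. Both integrands are integrable for $\rho$-almost every $w$, because $Z_j$ and the $\Delta_j$ are integrable. By (1),

$$E[Z_j\mid W]=\beta\,E[\Delta_j-\Delta_{j+1}\mid W].$$

Substituting this into $W=E[X\mid W]$ yields

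$$\begin{aligned}W_1&=E[u\mid W]+\beta\,E[\Delta_1-\Delta_2\mid W],\\ W_j&=\beta\,E[\,2\Delta_j-\Delta_{j-1}-\Delta_{j+1}\mid W]\qquad(2\le j\le k).\end{aligned}\tag{2}$$

Fix one of the $N$ coordinates and an exponent $1\le p<\infty$. Let $r_j$ be the $L^p$ norm of that coordinate of $W_j$, and put $r_{k+1}=0$. Conditional expectation contracts $L^p$, so the same coordinate of $\Delta_j$ has norm at most $2r_j$. Thus (2) implies

$$r_1\le B+\frac{r_1+r_2}6,\qquad r_j\le\frac{r_{j-1}+2r_j+r_{j+1}}6\quad(2\le j\le k).$$

Let $r^*=\max_j2^jr_j$, which is finite. The second inequality gives $2^jr_j\le\frac34r^*$ for $j\ge2$, so $r^*=2r_1$. The first then gives $r^*\le2B+r^*/4$, whence $r^*\le3B$. This bound does not depend on $p$, and we let $p\to\infty$. □

PROOF OF THEOREM 5.1. By Lemma 5.5, for $\rho$-almost every $w$ we have $\|w_k-\bar w_k(x)\|_\infty\le6B2^{-k}$ at *every* $x$, since $\bar w_k(x)$ is an average against a measure with a density with respect to $\rho$. By (1), replacing $y_k$ with $y_k+V\xi$ therefore changes $\log f_w$ by at most $2^{-k-1}B\|\xi\|_1$.

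Weighting the law of $Z_k$ by $\exp(\xi\cdot Z_k-\frac12\xi^TV\xi)$ shifts its mean by $V\xi$. Hence

$$E_we^{\xi\cdot Z_k}=E\big[e^{\xi\cdot Z_k}f_w(X)\big]\le\exp\Big(\tfrac12\xi^TV\xi+2^{-k-1}B\|\xi\|_1\Big).\tag{3}$$

Since $\sum_jX_j=Y_k$, Lemma 5.4 with every $\xi_j=\xi$ gives

$$E_we^{\xi\cdot(Y_k-\tilde u)}\le\exp\big(6k\,\xi^TV\xi\big).\tag{4}$$

Now $u-\tilde u=(Y_k-\tilde u)-Z_k$. Apply the Cauchy–Schwarz inequality, using (4) at $2\xi$ and (3) at $-2\xi$:

$$E_we^{\xi\cdot(u-\tilde u)}\le\exp\big((12k+1)\,\xi^TV\xi+2^{-k-1}B\|\xi\|_1\big).$$

The theorem follows because $V=k\Sigma_0$ and $\tilde u$ is a function of $W$. □

## 6. NEAR-OPTIMAL BOUNDS ON EQUILIBRIUM ESTIMATION

### 6.1 Gaussian Noise with Known Covariance

A solution of $\tilde u$ depends on $\tilde u$ alone, and its quality is determined by $D$ linear functions of $u$. Theorem 5.1 controls these at the cost of a union bound over $D$ terms. A minimax argument then removes the prior.

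LEMMA 6.1. *Fix a solution concept of width $D$, a box $\Theta=u^0+[-B,B]^N$, an integer $k\ge1$ and $\delta\in(0,1)$. Let $Y\sim\mathcal N(u,\Sigma_0)$, where $\Sigma_0$ is known, is positive definite, and has diagonal entries at most $\tau^2$. There is an estimator $\hat r$ based on $Y$ such that, for every $u\in\Theta$,*

$$\Pr\Big\{\epsilon_u(\hat r)>15k\tau\sqrt{\log(D/\delta)}+2^{1-k}B\Big\}\le\delta.$$

PROOF. Put $t=k\tau\sqrt{\log(D/\delta)}$, and call the displayed event a *failure*. The tuples $(\xi_{r,l})_{l\le D}$ lie in a bounded subset of a finite-dimensional space. So there is a finite $R'\subset R$ such that each $r\in R$ has some $r'\in R'$ with $|\epsilon_u(r)-\epsilon_u(r')|\le t/2$ for all $u\in\Theta$.

First take any prior on $\Theta$. Let $\tilde u$ be given by Theorem 5.1, after translating the box. Fix a value of $\tilde u$ at which that theorem's bound holds, and choose $r$ with $\epsilon_{\tilde u}(r)\le0$. Then

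$$\epsilon_u(r)\le\max_l\ \xi_{r,l}\cdot(u-\tilde u).$$

Each $\xi=\xi_{r,l}$ satisfies $\xi^T\Sigma_0\xi\le4\tau^2$. Chernoff's bound gives

$$\Pr\big\{\xi\cdot(u-\tilde u)>14.5\,t+2^{1-k}B\ \big|\ \tilde u\big\}\le\exp\Big(-\frac{(14.5\,t)^2}{208k^2\tau^2}\Big)\le\frac\delta D.$$

Thus some element of $R'$ has conditional failure probability at most $\delta$. Selecting the element that minimizes this probability is a measurable rule, and its prior-averaged failure probability is at most $\delta$.

Now consider all randomized rules with values in $R'$. They form a convex, weak\* compact subset of $L^\infty(\mathbb R^N)^{R'}$. For each $u$, the failure probability is an affine and weak\* continuous function of the rule, because $Y$ has a density.

For a finite $\Theta'\subset\Theta$, the attainable vectors of failure probabilities therefore form a compact convex set. If this set missed $(-\infty,\delta]^{\Theta'}$, a separating hyperplane would give a prior on $\Theta'$ under which every rule fails with probability greater than $\delta$. We have just excluded this. So some rule works for all $u\in\Theta'$. By compactness and the finite intersection property, some rule works for all $u\in\Theta$. □

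A crude pilot estimate can supply the box, since its size matters only through its logarithm. This gives our main theorem.

THEOREM 6.2. *Fix a solution concept of width $D$ on $\mathbb R^N$, a covariance $\Sigma$ with scale $\sigma$, a sample size $n$, and $\delta\in(0,1)$. Put*

$$L=\log\frac{2D}\delta,\qquad k=\Big\lceil\log_2\Big(2+\frac{\log N}L\Big)\Big\rceil.$$

*There is an estimator $\hat r$, which reads the data only through $\hat u_n$, such that for every $u\in\mathbb R^N$, under the simulator $\mathcal N(u,\Sigma)$,*

$$\Pr\Big\{\epsilon_u(\hat r)\le38\,k\,\sigma\sqrt{L/n}\Big\}\ge1-\delta.$$

PROOF. Add independent $\mathcal N(0,\sigma^2I/n)$ noise to $\hat u_n$, and split the result into two independent replicates $Y',Y$ as in Section 5.1. Each has mean $u$ and a known positive definite covariance with diagonal entries at most $\tau^2=4\sigma^2/n$.

Let $b=\tau\sqrt{2\log(4N/\delta)}$. With probability at least $1-\delta/2$ we have $\|Y'-u\|_\infty\le b$. Round $Y'$ to a nearest point $u^0$ of the grid $b\mathbb Z^N$. On that event, $u\in u^0+[-2b,2b]^N$. Apply to $Y$ the estimator of Lemma 6.1 for this box, with failure probability $\delta/2$.

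Since $\log(4N/\delta)\le\log N+2L\le2^kL$, the bias term $2^{1-k}\cdot2b$ is at most $4\tau\sqrt L$. The total error is at most $19k\tau\sqrt L=38k\sigma\sqrt{L/n}$. □

For Nash equilibria we have $D=mK$ and $\log N\le mL$.

COROLLARY 6.3. *For every known covariance with scale $\sigma$, there is an estimator $\hat s$ such that in every game, with probability at least $1-\delta$,*

$$\epsilon_u(\hat s)\le38\,\lceil\log_2(m+2)\rceil\,\sigma\sqrt{\frac{\log(2mK/\delta)}n}.$$

By Proposition 4.2, for fixed $\delta<1/20$ this rate is minimax optimal up to the factor $\log m$. With two strategies per player, the number of scenarios falls from order $m\sigma^2/\epsilon^2$ to at most order $\sigma^2\log^3m/\epsilon^2$.

### 6.2 Bounded, Infinite and Symmetric Games

When expected payoffs are bounded, the size of the table drops out entirely.

COROLLARY 6.4. *Suppose $\|u\|_\infty\le1$ and $\epsilon\in(0,1)$, and let the simulator be Gaussian with known covariance and scale $\sigma$. For any solution concept of width $D$, some estimator has $\epsilon_u(\hat r)\le\epsilon$ with probability at least $1-\delta$ whenever*

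$$n\ge1800\,\sigma^2\,\lceil\log_2(4/\epsilon)\rceil^2\,\frac{\log(D/\delta)}{\epsilon^2}.$$

PROOF. Add independent $\mathcal N(0,\sigma^2I/n)$ noise to $\hat u_n$. Apply Lemma 6.1 with $B=1$, $\tau^2=2\sigma^2/n$ and $k=\lceil\log_2(4/\epsilon)\rceil$. Each of the two error terms is at most $\epsilon/2$. □

Thus $O(\log(mK))$ scenarios suffice for Nash equilibrium when $\epsilon$, $\sigma$ and $\delta$ are fixed.

REMARK 6.5. Suppose each strategy set is $[0,1]^d$, and that expected payoffs lie in $[-1,1]$ and are $\Lambda$-Lipschitz in the player's own strategy, in the sup norm. An $(\epsilon/2)$-Nash equilibrium on a grid of mesh $\epsilon/(2\Lambda)$ is an $\epsilon$-Nash equilibrium of the full game. So Corollary 6.4 applies, with $\log D=O(\log m+d\log(2+\Lambda/\epsilon))$. The dimension $d$ of one player's strategy takes the place of the dimension $md$ of a profile.

REMARK 6.6. Well-supported approximate equilibria have width at most $mK^2$, since we compare each strategy in a support with each alternative. Symmetric equilibria of symmetric games have width $K$, where $u$ now lists the entries of the common payoff function. Exact equilibria of both kinds always exist [Nash 1951], so Theorem 6.2 and Corollary 6.4 cover them.

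### 6.3 Distribution-Free Bounds for Large Samples

With enough data, the covariance can be estimated and the sample mean is nearly Gaussian. So uniform convergence also gives the wrong dependence on $m$ in the leading term of the distribution-free problem.

THEOREM 6.7. *There is an absolute constant $C$ with the following property. For all $m,K,\delta$ there is $n_0$ such that, for each $n\ge n_0$, a single estimator satisfies*

$$\Pr\Big\{\epsilon_u(\hat s)\le C\log(2m)\sqrt{\log(2mK/\delta)/n}\Big\}\ge1-\delta$$

*under every bounded simulator.*

The proof is given in Appendix A. The threshold $n_0$ does not depend on the game or on the noise law, but it may be very large.

## 7. EQUILIBRIUM ESTIMATION UNDER UNKNOWN NOISE

One might hope to obtain the bounds of Section 6 at all sample sizes without knowing the noise. This is impossible.

THEOREM 7.1. *There are absolute constants $c,\epsilon_0>0$ and $m_0$ such that the following hold for $m\ge m_0$ players with two strategies each.*

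*(a) Let $0<\epsilon\le\epsilon_0$ and $n\le cm/\epsilon$. For every estimator there is a bounded simulator under which $\Pr\{\epsilon_u(\hat s)\le\epsilon\}\le1/10$.*

*(b) Let $n\le cm/\log m$. For every estimator that is not given $\Sigma$, there is a Gaussian simulator with scale 1 and $\|u\|_\infty\le1$ under which $\Pr\{\epsilon_u(\hat s)\le\epsilon_0\}\le1/10$.*

The proof is given in Appendix B. It uses a game whose approximate equilibria all point to the end of a path with exponentially many edges. Each scenario conceals a random subset of the edges. With too few scenarios, many edges are concealed in all of them. The analyst then sees many segments of the path and has no information about which is last.

Hoeffding's inequality gives an upper bound of $O(m/\epsilon^2)$ for bounded simulators with $K=2$. Part (a) therefore shows that the distribution-free data complexity is $\Theta(m)$ at every small fixed accuracy. It also shows that $n_0$ in Theorem 6.7 must be at least of order $m^2/\log^3m$ when $K=2$ and $\delta\le1/2$ is fixed. Conversely, Theorem 6.7 shows that $m/\epsilon$ in part (a) cannot be replaced by $m/\epsilon^2$ for all $\epsilon$.

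Part (b) and Corollary 6.4 concern the same class of simulators. At fixed accuracy, $O(\log m)$ scenarios suffice if the covariance is supplied, and $\Omega(m/\log m)$ are necessary if it is withheld.

## 8. CONCLUSION

Information about simulation noise can reduce the data needed for equilibrium estimation exponentially in the number of players. Under Gaussian common random numbers with known covariance, an approximate equilibrium of any finite game can be found with nearly as few scenarios as are used to check one profile. Solving the empirical game does not achieve this, and at fixed accuracy neither does any method that lacks a noise model.

Three questions remain open. We do not know whether the factor $\log m$ in Corollary 6.3 is necessary. We have not located the sample size at which the distribution-free problem passes from the regime of Theorem 7.1 to that of Theorem 6.7. Finally, our estimator comes from a minimax argument over entire payoff tables, and efficient versions for compactly represented games would be valuable.

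# Appendix

## A. PROOF OF THEOREM 6.7

Let $\mathcal C$ be the compact set of positive semidefinite $N\times N$ matrices with diagonal entries at most one. It contains the covariance $\Sigma$ of every bounded simulator. By uniform continuity, there is $\theta>0$ such that $\mathcal N(0,\Sigma+I)$ and $\mathcal N(0,\Sigma'+I)$ are within total variation distance $\delta/4$ whenever $\Sigma,\Sigma'\in\mathcal C$ and $\|\Sigma-\Sigma'\|\le3\theta$. Fix a finite $\theta$-net of $\mathcal C$.

Put $n'=\lfloor n/2\rfloor$. Compute the sample covariance of the first $n'$ scenarios, and let $\Sigma'$ be a nearest point of the net. For large $n$, uniformly over bounded simulators, the sample covariance is within $\theta$ of $\Sigma$ with probability at least $1-\delta/4$. In that case $\|\Sigma-\Sigma'\|\le3\theta$.

Let $Y$ be the average of the next $n'$ scenarios plus independent $\mathcal N(0,I/n')$ noise.

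CLAIM A.1. *The total variation distance between the law of $\sqrt{n'}(Y-u)$ and $\mathcal N(0,\Sigma+I)$ tends to zero, uniformly over bounded simulators.*

PROOF. The summands are uniformly bounded. By Taylor expansion, at each $t\in\mathbb R^N$ the characteristic function of their centered, normalized sum differs from $e^{-t^T\Sigma t/2}$ by an amount tending to zero uniformly over simulators. The added noise multiplies this difference by $e^{-\|t\|_2^2/2}$. Fourier inversion and dominated convergence show that the difference of the two densities tends to zero in sup norm, uniformly over simulators. Both laws have second moment at most $2N$, so the convergence also holds in $L^1$. □

Give $Y$ to the estimator of Corollary 6.3 for covariance $\Sigma'+I$, scale $\sqrt2$, sample size $n'$ and failure probability $\delta/4$. For large $n$, whenever $\|\Sigma-\Sigma'\|\le3\theta$, the law of $Y$ is within total variation distance $\delta/2$ of the law that this estimator assumes. The total failure probability is at most $\delta$. □

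## B. PROOF OF THEOREM 7.1

Auxiliary notation in this appendix is independent of that in Section 5.

### B.1 A Map Whose Approximate Fixed Points Locate the End of a Path

Consider a directed path that starts at vertex 1 and visits all of $\{1,\dots,T\}$. Let $\mathcal E$ be its edge set and $z$ its last vertex. Fix $\eta\in(0,1/100]$ and let $\psi(t)=\min\{1,\max\{0,t/\eta\}\}$. For $p\in\mathbb R^T$, define

$$\ell=\max_vp_v,\qquad\mu=\psi(\ell-\tfrac1{10}),\qquad\nu=\psi(\ell-\tfrac15),\qquad w_v=\frac{(p_v-\ell+\eta)_+}{\sum_{v'}(p_{v'}-\ell+\eta)_+}.$$

None of these quantities depends on the path. With $e_v$ the standard basis vectors, put

$$f(p)=(1-\mu)e_1+\mu(1-\nu)w_1e_1+\mu\sum_{(v,v')\in\mathcal E}\big[\nu w_ve_{v'}+(1-\nu)w_{v'}e_v\big].\tag{5}$$

The entries of $f(p)$ are nonnegative and sum to at most one. The map moves the weights $w$ forward along the path when $\ell$ is high, moves them backward when $\ell$ is intermediate, and resets to vertex 1 when $\ell$ is low.

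LEMMA B.1. *There is an absolute $\eta\in(0,1/100]$ such that, for every path of every length, $\|p-f(p)\|_\infty\le\eta$ implies $p_z\ge1/20$.*

PROOF. Number the vertices in path order. Suppose there are counterexamples for a sequence of values $\eta\to0$.

In each of them $\mu>0$, since otherwise $f(p)=e_1$ while $\ell\le1/10$. Thus $\ell>1/10$ and $w_z=0$. Every $v$ in the support of $w$ has $f_v(p)\ge\ell-2\eta\ge0.08$, so the support has at most 12 elements.

Shorten every run of more than two consecutive vertices outside $\operatorname{supp}(w)\cup\{1,z\}$ by deleting its interior. This removes only zero entries of $w$ and $f(p)$, preserves (5), and leaves at most 40 vertices. We may therefore pass to a subsequence along which $T$ is constant and $(w,\mu,\nu,\ell)$ converges.

In the limit, $w$ is a probability vector with $w_T=0$. With $w_{T+1}=0$, the vector $q$ given by

$$q_1=1-\mu+\mu(1-\nu)(w_1+w_2),\qquad q_j=\mu\big(\nu w_{j-1}+(1-\nu)w_{j+1}\big)\quad(j\ge2)$$

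satisfies $\max_jq_j=\ell\ge1/10$, and $q_j=\ell$ whenever $w_j>0$. Moreover, $\mu=1$ if $\ell>1/10$, $\nu=0$ if $\ell<1/5$, and $\nu=1$ if $\ell>1/5$. We show that no such limit exists.

If $\nu=1$, then $\mu=1$, and the first vertex $j$ of the support has $q_j=0$, a contradiction. If $\nu=0$, the last vertex $j$ of the support has $q_j=0$ unless $j=1$. But then $w=e_1$ and $\ell=1$, contradicting $\nu=0$.

Hence $0<\nu<1$, $\ell=1/5$ and $\mu=1$. In particular $\sum_jq_j=\sum_jw_j=5\ell$. Since every $q_j\le\ell$, we have

$$\nu w_j\le\ell\quad\text{and}\quad(1-\nu)w_j\le\ell\qquad\text{for all }j.\tag{6}$$

Split the support into maximal intervals $[i,j]$. If $i\ge2$, then $\ell=q_i=(1-\nu)w_{i+1}$, and (6) forces $\nu\le1/2$. If $j\ge2$, then $\ell=q_j=\nu w_{j-1}$, and (6) forces $\nu\ge1/2$.

*Case $\nu<1/2$.* The only possible interval is $[1,1]$. Then $w_1=1$, which violates (6).

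*Case $\nu>1/2$.* The support is a single interval $[1,j]$. The vector $q$ equals $\ell$ on it, has $0<q_{j+1}\le\ell$, and vanishes beyond $j+1$. Its sum is $5\ell$, so $j=4$. Put $\gamma=(1-\nu)/\nu<1$. From $q_4=\ell$ we get $\nu w_3=\ell$. From $q_2=\ell$ we then get $\nu w_1=(1-\gamma)\ell$. By (6),

$$q_1=\gamma(\nu w_1+\nu w_2)\le\gamma(2-\gamma)\ell<\ell,$$

a contradiction.

*Case $\nu=1/2$.* An interval $[1,1]$ has mass $w_1=2\ell$. An interval with $j\ge2$ has $w_{j-1}=2\ell$. Here $j=2$ would give $q_1>\ell$, so $j\ge3$. If $j\ge4$, then $q_{j-2}\le\ell$ forces $w_{j-3}=0$. So the interval lies within $[j-2,j]$, and its mass is

$$(w_{j-2}+w_j)+w_{j-1}=2q_{j-1}+2\ell=4\ell.$$

The total mass is thus an even multiple of $\ell$. It equals $5\ell$, a contradiction. □

### B.2 The Game

Fix $\eta$ as in Lemma B.1, and put

$$\Lambda=\frac{10^4}\eta,\qquad\zeta=\frac\eta{2(\Lambda+2)},\qquad h=\lfloor m/2\rfloor,\qquad T=\lfloor e^{\zeta^2h/8}\rfloor.$$

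We take $m$ sufficiently large throughout. By Hoeffding's inequality and a union bound over pairs of random vectors, there are $\chi_1,\dots,\chi_T\in\{-1,1\}^h$ with $|\chi_v\cdot\chi_{v'}|\le\zeta h$ for $v\ne v'$. For $x\in[-1,1]^h$, define

$$p_v(x)=\chi_v\cdot x/h,\qquad H(x)=\{v:p_v(x)\ge1/20\}.$$

CLAIM B.2. *For all $x,x'\in[-1,1]^h$, we have $|H(x)|\le800$ and*

$$\|f(p(x))-f(p(x'))\|_1\le\Lambda\,\|p(x)-p(x')\|_\infty.$$

PROOF. Let $r=|H(x)|$. Applying Cauchy–Schwarz to $x\cdot\sum_{v\in H(x)}\chi_v$ gives $r/20\le\sqrt{r+\zeta r^2}$. Since $\zeta\le1/800$, this implies $r\le800$.

Put $d=\|p(x)-p(x')\|_\infty$, and mark quantities evaluated at $x'$ with a prime. By (5), the distance to be bounded is at most

$$2|\mu-\mu'|+2|\nu-\nu'|+\min(\mu,\mu')\,\|w-w'\|_1.$$

The first two terms total at most $4d/\eta$. If $\mu,\mu'>0$, the unnormalized weights are supported on $H(x)\cup H(x')$. They differ by at most $2d$ in each coordinate, and each set of weights sums to at least $\eta$. Hence $\|w-w'\|_1\le6400\,d/\eta$. □

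For $a\in\{-1,1\}^h$, let

$$F(a)=\sum_vf_v(p(a))\,\chi_v\ \in[-1,1]^h.$$

The game $u^{\mathcal E}$ has $h$ pairs of players, and one more player with zero payoff if $m$ is odd. In pair $i$, the first player chooses $a_i\in\{-1,1\}$ and the second chooses $b_i\in\{-1,1\}$. Their payoffs are, respectively,

$$\tfrac12a_ib_i\qquad\text{and}\qquad\tfrac12b_i\big(F_i(a)-a_i\big).$$

LEMMA B.3. *Let $\epsilon_1=\eta/8$. If $s$ is an $\epsilon_1$-Nash equilibrium of $u^{\mathcal E}$ and $x=E_s[a]$, then $z\in H(x)$.*

PROOF. Put $y_i=E_s[b_i]$ and $d_i=E_s[F_i(a)]-x_i$. The equilibrium conditions for pair $i$ are

$$|y_i|-x_iy_i\le2\epsilon_1,\qquad|d_i|-y_id_i\le2\epsilon_1.$$

Suppose $d_i>4\epsilon_1$. The second condition gives $y_i>1/2$. The first then gives $1-x_i<4\epsilon_1$, which contradicts $d_i\le1-x_i$. The case $d_i<-4\epsilon_1$ is symmetric. Thus $\|E_s[F(a)]-x\|_\infty\le4\epsilon_1$.

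The near-orthogonality of the $\chi_v$ now gives

$$\big|p_v(x)-E_s[f_v(p(a))]\big|\le4\epsilon_1+\zeta\qquad\text{for all }v.$$

The $a_i$ are independent under $s$, so

$$\Pr\{\|p(a)-p(x)\|_\infty>\zeta\}\le2Te^{-\zeta^2h/2}\le\zeta.$$

By Claim B.2, $|E_s[f_v(p(a))]-f_v(p(x))|\le(\Lambda+1)\zeta$. Altogether,

$$\|p(x)-f(p(x))\|_\infty\le4\epsilon_1+(\Lambda+2)\zeta=\eta,$$

and Lemma B.1 applies. □

### B.3 Concealing Edges

Choose the path uniformly among those that start at vertex 1 and visit every vertex.

LEMMA B.4. *Suppose each edge of the path is independently declared* hidden *with probability $\theta\ge T^{-1/2}$. Suppose that, given the path and the hidden edges, the law of the data depends only on the set of edges that are not hidden. Then any estimator returns an $\epsilon_1$-Nash equilibrium of $u^{\mathcal E}$ with probability at most $1/10$.*

PROOF. Condition on the set of edges that are not hidden. If $J\ge1$ edges are hidden, this set divides the vertices into $J+1$ directed segments, some possibly single vertices. One segment starts at vertex 1. Every ordering of the other $J$ has the same likelihood, $\theta^J(1-\theta)^{T-1-J}$. So $z$ is uniform over the last vertices of those $J$ segments, independently of the data.

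The map $H$ does not depend on the path. By Lemma B.3 and Claim B.2, the conditional success probability is at most $800/J$. For large $m$ we have $EJ\ge10^5$, and Chebyshev's inequality gives $\Pr\{J<5\cdot10^4\}\le4\cdot10^{-5}$. The overall success probability is therefore below $1/10$. □

Set $\epsilon_0=\epsilon_1/2$. In both parts of the theorem it suffices to bound the success probability averaged over the random path.

PROOF OF THEOREM 7.1(a). By (5),

$$u^{\mathcal E}=u^{\varnothing}+\sum_{e\in\mathcal E}u^e,$$

where $u^\varnothing$ does not depend on the path and $u^e$ depends only on the edge $e$. Entrywise, $|u^\varnothing|\le1$ and $\sum_{e\in\mathcal E}|u^e|\le1/2$.

Put $\lambda=\epsilon/\epsilon_1\le1/2$. Let a scenario be

$$\lambda u^\varnothing+\sum_{e\in\mathcal E}I_e\,u^e,$$

where the $I_e$ are independent Bernoulli variables with mean $\lambda$. This simulator is bounded. Its mean is $\lambda u^{\mathcal E}$, whose $\epsilon$-Nash equilibria are the $\epsilon_1$-Nash equilibria of $u^{\mathcal E}$.

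Call $e$ hidden if $I_e=0$ in all $n$ scenarios. This has probability $(1-\lambda)^n\ge e^{-2\lambda n}$, which is at least $T^{-1/2}$ when $n\le(\log T)/(4\lambda)$. That bound is of order $m/\epsilon$. Hidden edges contribute nothing to the data, so Lemma B.4 applies. □

PROOF OF THEOREM 7.1(b). For each edge $(v,v')$ put $S_v=\chi_{v'}$ and $P_{v'}=\chi_v$. Also put $S_z=P_1=0$. Then

$$F(a)=\big(1-\mu+\mu(1-\nu)w_1\big)\chi_1+\mu\sum_vw_v\big(\nu S_v+(1-\nu)P_v\big),$$

where $\mu,\nu,w$ are evaluated at $p(a)$.

Generate a scenario as follows. Independently for each edge $(v,v')$, replace the block $\omega=(S_v,P_{v'})\in\mathbb R^{2h}$ by a draw from $\mathcal N(\omega,I+\omega\omega^T)$. Replace $S_z$ and $P_1$ by independent standard normal vectors. Then compute the payoffs from the displayed formula. Payoffs are affine in the blocks, so the simulator is Gaussian with mean $u^{\mathcal E}$. Each block coordinate has variance at most 2, and the coefficients in any payoff have absolute sum at most $1/2$. So the simulator has scale 1.

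Write $r=\|\omega\|_2=\sqrt{2h}$, and let $t$ be the coordinate of a point along $\omega/r$. The ratio of the block's density to the standard normal density is

$$\frac1{\sqrt{1+r^2}}\exp\Big(\frac{t^2}2-\frac{(t-r)^2}{2(1+r^2)}\Big)\ \ge\ \alpha:=\frac1{\sqrt{e(1+2h)}},$$

with the minimum at $t=-1/r$. We may therefore generate each block by tossing a coin. With probability $\alpha$ the block is standard normal, and otherwise it is drawn from a law that depends only on its edge.

Call an edge hidden if the first alternative occurs in all $n$ scenarios. All vectors $S_v,P_v$ that do not belong to an unhidden edge are then independent standard normals, so the condition on the data in Lemma B.4 holds. An edge is hidden with probability $\alpha^n$. This is at least $T^{-1/2}$ when $n\le\log T/\log(e(1+2h))$, a bound of order $m/\log m$. Lemma B.4 completes the proof. □
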